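# A Short Proof of a Corrected Performance-Gap Theorem for Networked Control over Correlated Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Lau and Shi obtain a threshold power control policy for a networked control system from a continuous-time optimality equation. Their main theorem bounds its loss in average cost by $\mathcal O(\tau)+\mathcal O(\tau^2 2^{-2R_{\min}})$, where $\tau$ is the slot length and $R_{\min}$ is the smallest component rate of the quantizer. We give a short proof of this theorem after three corrections. Two channel coefficients in the equation are recomputed. The bound on the disturbance is dropped, which leaves Gaussian noise. The size $\ell$ of the quantizer range, which the original proof takes to be $\mathcal O(\tau)$, becomes a hypothesis. Suppose the equation has a $\mathcal C^2$ solution that is quadratically bounded in the estimation error and polynomially bounded in the channel gain, and that its policy is admissible. Then the loss is $\mathcal O(\tau)+\mathcal O(\ell^2 2^{-2R_{\min}})$ when both terms are small. The proof uses Dynkin's formula, Jensen's inequality and a telescoping sum. An example shows that the hypothesis on the range cannot be omitted.

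## I. Introduction

In a networked control system (NCS) with a wireless link, the sensor trades transmit power against the accuracy of the remote state estimate. Under correlated fading this tradeoff is an average cost Markov decision process (MDP) with a continuous state. Zhang, Lau and Shi [1] replace its Bellman equation by a partial differential equation (PDE) and use the policy that attains the minimum in the PDE. Their main result, [1, Theorem 2], is that this policy is asymptotically optimal, with an error of first order in the slot length $\tau$. Their argument has three stages: a Taylor expansion of the Bellman operator in four groups of variables, a comparison of the PDE solution with the Bellman solution through a uniqueness hypothesis, and a contraction in a weighted supremum norm.

Several works bound gaps of this type. Bounding the optimal average cost by the one-step Bellman residual goes back to Odoni [2]. The authors of [3] estimate Bellman errors of fluid and diffusion approximations. In [4], discounted optimality gaps are bounded through the Hölder seminorm of the Hessian of the PDE solution. The closest general result known to us is [5]. It treats ergodic control of pure jump processes with mean time step $\tau$, and obtains a gap of order $\tau^{\gamma/2}$, $\gamma<1$, from a Taylor expansion and Hölder estimates. For piecewise constant controls of general diffusions, Itô's formula over one step is combined with regularization in [6] and [7], giving the orders $1/6$ and $1/4$. These results concern other models and do not supply the first-order rate claimed in [1].

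A direct proof of that rate meets two obstacles.

- **The switching boundary.** The PDE contains the positive part of a switching function. Near the zero set of this function, the residual per unit time can be of order $\sqrt\tau$, so a pointwise residual bound is too weak.
- **Uniformity in the slot length.** Admissibility bounds only the second moment of the estimation error, by a constant that may depend on $\tau$.

We handle the first obstacle by convexity. Up to $\mathcal O(\tau)$, the residual is controlled by the increment of a single function over the slot, and these increments telescope. We handle the second by bounding the remaining error in terms of the policy's own cost. The Bellman solution is never used, and the PDE solution is never expanded. The model, the form of the PDE and the policy are from [1], and the summation of residuals is the classical idea of [2]. The convexity step is an elementary counterpart of Tanaka's formula, and the moment estimate is a standard drift argument [8].

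We prove a corrected statement, because the printed one rests on incompatible assumptions. The corrections, justified in Appendix C, are as follows.

1. The drift and diffusion coefficients of the channel gain in [1, (16)] do not match the channel model of [1]. We use those that do.
2. The disturbance in [1] has norm $\mathcal O(\tau)$ and covariance of order $\tau$, which is impossible. We drop the norm bound. The remaining assumptions make the disturbance Gaussian.
3. The proof in [1] takes the quantizer range to be $\mathcal O(\tau)$, which does not follow from the quantizer's recursion. We assume a range bound $\ell$ and track its effect. The case $\ell=\mathcal O(\tau)$ gives exactly the bound of [1].

As in [1, Theorem 2], we assume that a PDE solution of quadratic growth exists and that its policy is admissible. We make no claim about the closed-form approximations or the stability conditions in [1].

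*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, and $x^+=\max\{x,0\}$. We identify $\mathbb C$ with $\mathbb R^2$. For a function $f$ of the estimation error and the channel, $f^\circ$ is $f$ with the error set to $\mathbf 0$.

## II. System Model

We start from the estimation error dynamics that define [1, Problem 1].

### A. Plant and Channel

Fix $\widetilde{\mathbf F}\in\mathbb R^{d\times d}$, a positive semidefinite matrix $\widetilde{\mathbf W}$, and $\widetilde a>0$. Let $\boldsymbol\Delta(t)$ be the estimation error at the end of slot $t$, let $h(t)$ be the channel state, and let $\alpha(t)=|h(t)|^2$. Before the transmission in slot $t\ge1$, the error and the channel are

$$
\boldsymbol\Delta^-(t)=e^{\widetilde{\mathbf F}\tau}\boldsymbol\Delta(t-1)+\mathbf w(t-1),\qquad h(t)=e^{-\widetilde a\tau}h(t-1)+z(t-1). \tag{1}
$$

The noises

$$
\mathbf w(t-1)\sim\mathcal N\Big(\mathbf 0,\int_0^\tau e^{\widetilde{\mathbf F}s}\widetilde{\mathbf W}e^{\widetilde{\mathbf F}^Ts}ds\Big),\qquad z(t-1)\sim\mathcal{CN}(0,1-e^{-2\widetilde a\tau})
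$$

are independent of each other and of the past. The value $h(0)$ is fixed, and $\mathbb E\|\boldsymbol\Delta(0)\|^2<\infty$. Since $h(t)$ is Gaussian with bounded mean and variance, every moment of $\alpha(t)$ is bounded uniformly in $t$ and $\tau$.

### B. Transmission and Quantization

Next, the power $p(t)\in[0,p_{\max}]$ and the quantizer range $\mathbf L(t)$ are set. Conditionally on everything so far, the success indicator $\gamma(t)$ equals $1$ with probability

$$
1-\exp\big(-\beta\tau p(t)\alpha(t)\big), \tag{2}
$$

where $\beta>0$ is the constant $1/(\kappa(R)B_W)$ of [1]. If $\gamma(t)=0$, then $\boldsymbol\Delta(t)=\boldsymbol\Delta^-(t)$. If $\gamma(t)=1$, then $\boldsymbol\Delta(t)$ is the quantization error $\mathbf e(t)$. We use only its size:

$$
\|\mathbf e(t)\|\le c_Q\,2^{-R_{\min}}\|\mathbf L(t)\|. \tag{3}
$$

In [1], $c_Q$ is twice the uniform bound on the inverse coordinate transformation $\boldsymbol\Psi^{-1}(t)$.

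### C. Power Control Policies

A policy $\Omega$ chooses $p(t)$ from the past, $\boldsymbol\Delta^-(t)$ and $h(t)$, possibly at random. This includes every policy of [1]. We call $\Omega$ *admissible* if $\sup_t\mathbb E\|\boldsymbol\Delta(t)\|^2<\infty$, which is implied by [1, Definition 3].

## III. Problem Formulation

Let $q(\boldsymbol\Delta)=\boldsymbol\Delta^T\mathbf S\boldsymbol\Delta$ with $\mathbf S$ positive definite, and let $\lambda\ge0$. The cost of a policy is

$$
J(\Omega)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}c_t,\qquad c_t=\mathbb E\big[q(\boldsymbol\Delta(t))+\lambda p(t+1)\big].
$$

The shift in the index of the bounded sequence $p$ does not affect $J$. We fix a class of competing policies, for example all policies or all admissible ones, and write $\theta^*$ for the infimum of $J$ over this class.

**Assumption 1 (Quantizer Range).** Under every competing policy, $\mathbb E\|\mathbf L(t)\|^4\le\ell^4$ for all $t$.

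The small parameter of the problem is

$$
\varepsilon=\tau+\ell^2\,2^{-2R_{\min}}.
$$

We assume $\varepsilon\le1$ throughout.

## IV. Performance of the Threshold Policy

### A. The Performance Gap

For a function $V(\boldsymbol\Delta,\alpha)$, put

$$
\mathcal AV=(\widetilde{\mathbf F}\boldsymbol\Delta)^T\nabla_{\boldsymbol\Delta}V+\tfrac12\mathrm{Tr}\big(\widetilde{\mathbf W}\nabla^2_{\boldsymbol\Delta}V\big)+2\widetilde a(1-\alpha)\,\partial_\alpha V+2\widetilde a\alpha\,\partial_\alpha^2V.
$$

**Assumption 2 (PDE Solution).** The constant $\theta$ and the function $V\in\mathcal C^2(\mathbb R^d\times[0,\infty))$ do not depend on $\tau$, and they solve

$$
\theta=q+\min_{0\le p\le p_{\max}}\big[\lambda-\beta\alpha(V-V^\circ)\big]p+\mathcal AV. \tag{4}
$$

Moreover, for some $K$ and $k$,

$$
|V^\circ|\le K(1+\alpha)^k,\qquad |V-V^\circ|\le K(1+\alpha)^k\|\boldsymbol\Delta\|^2. \tag{5}
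$$

Condition (5) is our form of the hypothesis $V=\mathcal O(\|\boldsymbol\Delta\|^2)$ in [1]. It holds if $|V|\le K\|\boldsymbol\Delta\|^2$, and also allows polynomial growth in $\alpha$. Remark 1 treats the case where the quadratic bound is imposed only at infinity.

Define the switching function $\varphi$ and its scaled positive part $g$ by

$$
\varphi=\beta\alpha(V-V^\circ)-\lambda,\qquad g=p_{\max}\varphi^+=\max_{0\le p\le p_{\max}}p\varphi.
$$

Then (4) reads

$$
\mathcal AV=\theta-q+g. \tag{6}
$$

The *threshold policy* $\widetilde\Omega$ takes $p(t+1)=p_{\max}$ if $\varphi(\boldsymbol\Delta(t),\alpha(t))\ge0$, and $p(t+1)=0$ otherwise. Let $\widetilde\theta^*=J(\widetilde\Omega)$.

Below, $C$ and the constants in $\mathcal O(\cdot)$ depend only on $\widetilde{\mathbf F},\widetilde{\mathbf W},\mathbf S,\widetilde a,\beta,\lambda,p_{\max},c_Q,h(0)$ and $(\theta,V)$. The same holds for $\varepsilon_0$.

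**Theorem 1 (Performance Gap).** *In the model of Section II, let Assumptions 1 and 2 hold, and let $\widetilde\Omega$ be an admissible member of the competing class. There are $\varepsilon_0>0$ and $C$ such that, for $\varepsilon\le\varepsilon_0$,*

$$
\theta-C\varepsilon\le\theta^*\le\widetilde\theta^*\le\theta+C\varepsilon.
$$

*In particular, if these hypotheses hold for all small $\tau$ with $\ell=\mathcal O(\tau)$, then*

$$
\widetilde\theta^*-\theta^*=\mathcal O(\tau)+\mathcal O\Big(\frac{\tau^2}{2^{2R_{\min}}}\Big)\quad\text{as }\tau\to0.
$$

*Proof:* See Appendix B.

### B. Three Estimates

The lemmas of this subsection are stated under Assumptions 1 and 2. Regard all functions as functions of $y=(\boldsymbol\Delta,h)$, and consider the diffusion

$$
d\boldsymbol\Delta_s=\widetilde{\mathbf F}\boldsymbol\Delta_s\,ds+\widetilde{\mathbf W}^{1/2}d\mathbf B_s,\qquad dh_s=-\widetilde ah_s\,ds+\sqrt{\widetilde a}\,dB'_s,
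$$

where $\mathbf B$ and $B'$ are independent standard Brownian motions in $\mathbb R^d$ and $\mathbb R^2$. Its generator is $\mathcal A$, with the channel part written as $-\widetilde a\,h^T\nabla_h+\frac{\widetilde a}2\mathrm{Tr}\,\nabla_h^2$. Let $P_s$ be its semigroup. The step (1) has transition operator exactly $P_\tau$.

Put $U_j=(1+\alpha)^j(1+\|\boldsymbol\Delta\|^2)$. Let $\mathcal P$ be the class of measurable functions whose norm is bounded by a multiple of some $U_j$. This class is closed under $f\mapsto f^\circ$ and under multiplication by polynomials in $h$. It contains $V$, $\varphi$, $g$ and $\mathcal Aq$, and by (6) it contains $\mathcal AV$.

**Lemma 1 (Regularity of the Switching Function).** *$\mathcal A\varphi\in\mathcal P$.*

Now fix $U=U_m$, where $m\ge k+2$ is large enough that

$$
|\mathcal A\varphi|\le CU,\qquad 2\widetilde am>2\|\widetilde{\mathbf F}\|+\mathrm{Tr}\,\widetilde{\mathbf W}+1.
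$$

**Lemma 2 (Near Monotonicity Within a Slot).** *For $0\le s\le\tau$,*

$$
g-C\tau U\le P_sg\le P_\tau g+C\tau U.
$$

Write $Y(t)=(\boldsymbol\Delta(t),h(t))$ and $\langle f\rangle_t=\mathbb Ef(Y(t))$.

**Lemma 3 (The Cost Controls the Weight).** *Under every competing policy $\Omega$, each $\langle U\rangle_t$ is finite, and*

$$
\limsup_{T\to\infty}\frac1T\sum_{t<T}\langle U\rangle_t\le C\big(1+J(\Omega)\big).
$$

*If $\Omega$ is admissible, then $\sup_t\langle U\rangle_t<\infty$.*

*Proof of Lemmas 1–3:* See Appendix A.

### C. Necessity of a Range Hypothesis

**Proposition 1 (Failure Under the Range Recursion).** *Take $d=1$, $\widetilde{\mathbf F}=-1$, $\widetilde{\mathbf W}=\mathbf S=1$, $\widetilde a=\frac12$, $\beta p_{\max}=1$, $\lambda=0$ and $\tau\le1$. Let the disturbance have any law with mean zero and variance $(1-e^{-2\tau})/2$. As in [1], let $L(0)\ge0$,*

$$
L(t+1)=e^{-\tau}2^{-R\gamma(t)}L(t)+w_{\max},\qquad \mathbf e(t)=2^{1-R}L(t)\zeta(t),
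$$

*where the $\zeta(t)$ are independent and uniform on $[-1,1]$. Then Assumption 2 holds for an explicit $V$, and its threshold policy is admissible. With all admissible policies competing,*

$$
\theta^*\le\tfrac12,\qquad \widetilde\theta^*\ge c\,2^{-2R}(w_{\max}/\tau)^2
$$

*for an absolute constant $c>0$.*

*Proof:* See Appendix D.

In [1], $w_{\max}$ is of order $\tau$. In this example the gap therefore stays away from zero once $w_{\max}/\tau$ is large. If instead the disturbance is bounded and $w_{\max}$ is a true bound for it, then $w_{\max}^2\ge(1-e^{-2\tau})/2$, and the gap diverges as $\tau\to0$.

## V. Conclusion

For the corrected PDE, Gaussian disturbances and a quantizer range of size $\ell$, we have shown that an admissible threshold policy built from a solution satisfying (5) loses $\mathcal O(\tau+\ell^22^{-2R_{\min}})$ when this quantity is small. The first-order rate comes from the convexity of the positive part, which makes the contribution of the switching boundary telescope. The quantization term is governed by the actual range, which need not shrink with the slot length.

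## Appendix A: Proofs of Lemmas 1–3

### A. Standard Facts

Let $0<s\le1$. Started from $y$, the diffusion at time $s$ is

$$
Y_s=\big(e^{\widetilde{\mathbf F}s}\boldsymbol\Delta+\mathbf w_s,\ e^{-\widetilde as}h+\rho_sN\big),\qquad \rho_s^2=\tfrac12(1-e^{-2\widetilde as}).
$$

Here $\mathbf w_s$ is centered Gaussian with bounded covariance, and $N$ is an independent standard normal vector in $\mathbb R^2$. Hence $U_j(Y_s)\le CU_j(y)(1+\|\mathbf w_s\|^2)(1+|N|^2)^j$. Differentiating the Gaussian density gives $\nabla_hP_sf=e^{-\widetilde as}\rho_s^{-1}\mathbb E[Nf(Y_s)]$. Therefore

$$
|f|\le U_j\quad\Longrightarrow\quad |P_sf|\le CU_j,\qquad \|\nabla_hP_sf\|\le Cs^{-1/2}U_j. \tag{7}
$$

If $f\in\mathcal C^2$ and $f,\mathcal Af\in\mathcal P$, then Dynkin's formula holds:

$$
P_sf-f=\int_0^sP_r\mathcal Af\,dr. \tag{8}
$$

It follows from Itô's formula by stopping and dominated convergence, since $\sup_{r\le1}\|Y_r\|$ has all moments.

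Finally, (2), (3), the Cauchy–Schwarz inequality and Assumption 1 give

$$
\mathbb E\big[\gamma(t)(1+\alpha(t))^m\|\mathbf e(t)\|^2\big]\le C\tau2^{-2R_{\min}}\,\mathbb E\big[(1+\alpha(t))^{m+1}\|\mathbf L(t)\|^2\big]\le C\tau\varepsilon. \tag{9}
$$

### B. Proof of Lemma 1

By (6) and (8),

$$
V=P_1V-\int_0^1P_s(\theta-q+g)\,ds.
$$

Since $s^{-1/2}$ is integrable, (7) gives $\nabla_hV\in\mathcal P$. It follows that $g$ is locally Lipschitz in $h$, with almost-everywhere gradient $p_{\max}\mathbf 1_{\{\varphi>0\}}\nabla_h\varphi\in\mathcal P$. We may therefore move the derivative inside $P_s$:

$$
\nabla_hV=e^{-\widetilde a}P_1\nabla_hV-\int_0^1e^{-\widetilde as}P_s\nabla_hg\,ds.
$$

A second use of (7) gives $\nabla_h^2V\in\mathcal P$. The function $\alpha V^\circ$ depends on $h$ alone, so these two bounds give $\mathcal A(\alpha V^\circ)\in\mathcal P$. By the product rule,

$$
\mathcal A(\alpha V)=\alpha\mathcal AV+2\widetilde a(1-\alpha)V+2\widetilde a\,h^T\nabla_hV\in\mathcal P.
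$$

Hence $\mathcal A\varphi\in\mathcal P$. ∎

### C. Proof of Lemma 2

By (7), (8) and the choice of $m$,

$$
|P_s\varphi-\varphi|\le CsU. \tag{10}
$$

Jensen's inequality then gives $P_sg\ge p_{\max}(P_s\varphi)^+\ge g-C\tau U$. For the upper bound, write this inequality at time $\tau-s$, apply $P_s$ to it, and use (7). ∎

### D. Proof of Lemma 3

Direct differentiation gives

$$
\frac{\mathcal AU}{U}\le2\widetilde am\Big[\frac{1-\alpha}{1+\alpha}+\frac{(m-1)\alpha}{(1+\alpha)^2}\Big]+2\|\widetilde{\mathbf F}\|+\mathrm{Tr}\,\widetilde{\mathbf W}.
$$

By the choice of $m$, the right side is below $-1$ for large $\alpha$. Hence $\mathcal AU+U\le C(1+\|\boldsymbol\Delta\|^2)$ everywhere. By (7) and (8),

$$
P_\tau U\le e^{-\tau}U+C\tau(1+\|\boldsymbol\Delta\|^2).
$$

A successful transmission raises $U$ by at most $(1+\alpha)^m\|\mathbf e\|^2$. So (9) yields

$$
\langle U\rangle_{t+1}\le e^{-\tau}\langle U\rangle_t+C\tau\big(1+\mathbb E\|\boldsymbol\Delta(t)\|^2\big).
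$$

This proves finiteness by induction, and boundedness for admissible policies. For the average, sum over $t<T$ and use $1-e^{-\tau}\ge\tau/2$ and $\mathbb E\|\boldsymbol\Delta(t)\|^2\le Cc_t$. ∎

## Appendix B: Proof of Theorem 1

Fix a competing policy $\Omega$ and a slot $t$. Write $p,\gamma,\mathbf e,h$ for the values in slot $t+1$, and put $Y^-=(\boldsymbol\Delta^-(t+1),h)$. Note that $\langle U\rangle_t\ge1$, and that $\mathbb EU(Y^-)\le C\langle U\rangle_t$ by (7).

### A. Balance Over One Slot

For $f=V$ or $f=g$, the dynamics give

$$
\langle f\rangle_{t+1}=\langle P_\tau f\rangle_t-\mathbb E\big[\gamma\,(f-f^\circ)(Y^-)\big]+\mathbb E\big[\gamma\,\big(f(\mathbf e,h)-f(\mathbf 0,h)\big)\big]. \tag{11}
$$

In both cases $|f-f^\circ|\le C(1+\alpha)^{k+1}\|\boldsymbol\Delta\|^2$ by (5). So the last term is $\mathcal O(\tau\varepsilon)$ by (9).

For $f=g$, the middle term is $\mathcal O(\tau\langle U\rangle_t)$ by (2). Thus

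$$
\langle P_\tau g\rangle_t=\langle g\rangle_{t+1}+\mathcal O(\tau\langle U\rangle_t). \tag{12}
$$

For $f=V$, use (2), the bound $|1-e^{-x}-x|\le x^2$ for $x\ge0$, and $\alpha^2|V-V^\circ|\le CU$. They give

$$
\mathbb E\big[\gamma\,(V-V^\circ)(Y^-)\big]=\tau\,\mathbb E\big[p\,(\varphi(Y^-)+\lambda)\big]+\mathcal O(\tau^2\langle U\rangle_t).
$$

Also, (6), (8) and $|P_sq-q|\le CsU$ give

$$
P_\tau V-V=\tau(\theta-q)+\int_0^\tau P_sg\,ds+\mathcal O(\tau^2U).
$$

Substituting both into (11) and dividing by $\tau$, we obtain

$$
c_t-\theta+\frac{\langle V\rangle_{t+1}-\langle V\rangle_t}{\tau}=A_t-B_t+\mathcal O(\varepsilon\langle U\rangle_t), \tag{13}
$$

where

$$
A_t=\frac1\tau\int_0^\tau\langle P_sg\rangle_t\,ds,\qquad B_t=\mathbb E\big[p\,\varphi(Y^-)\big].
$$

### B. The Residual Telescopes

Let $r_t=C\tau\langle U\rangle_t$ with $C$ large. Lemma 2, the inequality $p\varphi\le g$, and (12) show that under every policy

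$$
\langle g\rangle_t-r_t\le A_t\le\langle g\rangle_{t+1}+r_t,\qquad B_t\le\langle g\rangle_{t+1}+r_t.
$$

Under $\widetilde\Omega$, the power $p$ is a function of $Y(t)$, and $p\,\varphi(Y(t))=g(Y(t))$. So (10) gives

$$
B_t=\mathbb E\big[p\,P_\tau\varphi(Y(t))\big]\ge\langle g\rangle_t-r_t.
$$

Consequently,

$$
\begin{aligned}
A_t-B_t&\ge\langle g\rangle_t-\langle g\rangle_{t+1}-2r_t&&\text{under every policy},\\
A_t-B_t&\le\langle g\rangle_{t+1}-\langle g\rangle_t+2r_t&&\text{under }\widetilde\Omega.
\end{aligned} \tag{14}
$$

### C. Averaging

Insert (14) into (13) and average over $t<T$. The terms in $V$ and $g$ telescope. Since $|V|+g\le CU$, they leave at most $C(\langle U\rangle_0+\langle U\rangle_T)/(\tau T)$.

Suppose $J(\Omega)<\infty$. By Lemma 3 the averages of $\langle U\rangle_t$ are bounded, so $\langle U\rangle_T$ is bounded along a subsequence. Letting $T\to\infty$ along this subsequence gives

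$$
J(\Omega)\ge\theta-C\varepsilon\big(1+J(\Omega)\big). \tag{15}
$$

Under the admissible policy $\widetilde\Omega$, the cost is finite and the whole sequence $\langle U\rangle_T$ is bounded. Hence

$$
\widetilde\theta^*\le\theta+C\varepsilon\big(1+\widetilde\theta^*\big). \tag{16}
$$

Choose $\varepsilon_0\le1$ with $C\varepsilon_0\le\frac12$. Then (16) gives $1+\widetilde\theta^*\le2(1+\theta)$. To compute $\theta^*$ it suffices to consider policies with $J(\Omega)\le\widetilde\theta^*$. Thus (15) and (16) give

$$
\theta-2C(1+\theta)\varepsilon\le\theta^*\le\widetilde\theta^*\le\theta+2C(1+\theta)\varepsilon.\qquad∎
$$

**Remark 1 (Quadratic Growth Only at Infinity).** Suppose that $\widetilde{\mathbf W}$ is positive definite, and replace (5) by $V\in\mathcal P$. The covariance of $\mathbf w_s$ is then at least $cs\mathbf I$, so (7) also holds for $\nabla_{\boldsymbol\Delta}$. The first step of Lemma 1 gives $\nabla_{\boldsymbol\Delta}V\in\mathcal P$. Hence, for some $j$,

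$$
|V-V^\circ|\le C(1+\alpha)^j\big(\|\boldsymbol\Delta\|+\|\boldsymbol\Delta\|^2\big).
$$

Take $m\ge j+2$. Only the estimate of the last term in (11) changes, and the argument of (9) bounds it by $C\tau\ell2^{-R_{\min}}$ when $\ell2^{-R_{\min}}\le1$. So Theorem 1 holds with $\varepsilon=\tau+\ell2^{-R_{\min}}$. For $\ell=\mathcal O(\tau)$ its final conclusion is unchanged.

## Appendix C: Relation to the Printed Statement

*1) Channel coefficients.* Put $a=e^{-\widetilde a\tau}$. By (1), for fixed $\alpha(t)=\alpha$,

$$
\mathbb E[\alpha(t+1)-\alpha]=(1-a^2)(1-\alpha)=2\widetilde a(1-\alpha)\tau+\mathcal O(\tau^2),
$$

$$
\mathrm{Var}[\alpha(t+1)]=2a^2(1-a^2)\alpha+(1-a^2)^2=4\widetilde a\alpha\tau+\mathcal O(\tau^2).
$$

The coefficients of $\partial_\alpha V$ and $\partial_\alpha^2V$ are therefore $2\widetilde a(1-\alpha)$ and $2\widetilde a\alpha$. Equation (16) of [1] prints $2\widetilde a(1+\alpha)$ and $4\widetilde a\alpha$.

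*2) Disturbance.* Appendix D of [1] uses both $\|\mathbf w(t)\|=\mathcal O(\tau)$ and $\mathrm{Cov}\,\mathbf w(t)=\widetilde{\mathbf W}\tau+\mathcal O(\tau^2)$. Taking traces shows that these force $\widetilde{\mathbf W}=\mathbf 0$.

The other assumptions determine the law of $\mathbf w(t)$. For a plant with continuous trajectories, the vectors $e^{-\widetilde{\mathbf F}(t+1)\tau}\mathbf w(t)$ are the increments of one continuous process, the integrated disturbance. They are assumed independent for every $\tau$. By Lévy's theorem, a continuous process in $\mathbb R^d$ that starts at zero and has independent increments is Gaussian [9, Chapter 13]. This gives the law in (1).

*3) Range.* Appendix D of [1] infers $\mathbf L(t)=\mathcal O(\tau)$ from $w_{\max}=\mathcal O(\tau)$. However, runs of about $1/\tau$ failed slots have probability bounded away from zero, and during such a run the range grows to order $w_{\max}/\tau$. Proposition 1 shows that the conclusion of the theorem can then fail.

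*4) Quantizer variables.* The PDE in [1] has two further terms, containing derivatives in $\boldsymbol\Psi$ and $\mathbf L$. They vanish for the solutions considered in [1], which depend only on $(\boldsymbol\Delta,\alpha)$. When $R_{\min}>0$, they also vanish for any fixed $V$ that solves the PDE for all small $\tau$, as follows.

Multiply the PDE by $\tau$ and let $\tau\to0$. This shows that $V$ is constant along a linear flow in $\mathbf L$ whose matrix is triangular with diagonal entries $2^{-R_n}-1<0$. The flow converges to $\mathbf 0$, so $V$ does not depend on $\mathbf L$. The remaining term is the derivative of $V$ in the direction $(e^{\tau\mathbf N}-\mathbf I)\boldsymbol\Psi/\tau$, where $\mathbf N$ is skew-symmetric. By the PDE it is constant for small $\tau$. It is also analytic in $\tau$ and tends to $0$ as $\tau\to\infty$, so it is zero.

## Appendix D: Proof of Proposition 1

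### A. A Solution of the PDE

Here the channel part of $\mathcal A$ is $\mathcal G=\alpha\partial_\alpha^2+(1-\alpha)\partial_\alpha$. Let $r'=1-r-r^2$ with $r(0)=0$, so that $0\le r\le1$. The function

$$
\psi(s,\alpha)=\exp\Big(-\int_0^sr(u)\,du-r(s)\alpha\Big)
$$

satisfies $\partial_s\psi=\mathcal G\psi-\alpha\psi$. Hence $A(\alpha)=\int_0^\infty e^{-2s}\psi(s,\alpha)\,ds$ is smooth, lies in $(0,\frac12]$, and solves $\mathcal GA=(2+\alpha)A-1$. Put

$$
\theta=\int_0^\infty A(u)e^{-u}du,\qquad b'(\alpha)=\frac{e^\alpha}{\alpha}\int_0^\alpha\big(\theta-A(u)\big)e^{-u}du,\qquad b(0)=0.
$$

Then $\mathcal Gb=\theta-A$. The function $b'$ is smooth at $0$. It is bounded, because the integral over $[0,\alpha]$ is minus the integral over $[\alpha,\infty)$. Substitution shows that $V=A(\alpha)\Delta^2+b(\alpha)$ satisfies (5) and (6).

Since $\varphi=\beta\alpha A\Delta^2\ge0$, the threshold policy always transmits. It is admissible because the plant is stable and $L(t)$ is bounded. The policy that never transmits is admissible and costs $\frac12$, so $\theta^*\le\frac12$.

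### B. The Cost of the Threshold Policy

Let $n=\lceil1/\tau\rceil$. Let $E_t$ be the event that exactly one of the $2n$ slots ending at $t$ is successful, and that this slot $j$ is among the last $n$. On $E_t$, the $n$ slots before $j$ fail, so

$$
L(j)\ge w_{\max}\sum_{i<n}e^{-i\tau}\ge\frac{w_{\max}}{e\tau}.
$$

On the same event, $\Delta(t)$ is $e^{-(t-j)\tau}\mathbf e(j)$ plus an independent disturbance term. Therefore

$$
\mathbb E\Delta(t)^2\ge\Pr[E_t]\;\frac{e^{-4}\,2^{2-2R}}{3}\Big(\frac{w_{\max}}{\tau}\Big)^2.
$$

Let $\Lambda$ and $\Lambda'$ be the sums of $\tau\alpha(i)$ over all $2n$ slots and over the last $n$ slots. Given the channel, $E_t$ has probability at least $\Lambda'e^{-\Lambda}$. Jensen's inequality, for the measure weighted by $\Lambda'$, gives

$$
\Pr[E_t]\ge\mathbb E\Lambda'\,\exp\Big(-\frac{\mathbb E[\Lambda'\Lambda]}{\mathbb E\Lambda'}\Big).
$$

We have $\mathbb E\alpha(t)\to1$, $\mathbb E\alpha(t)^2\to2$ and $1\le n\tau\le2$. So for large $t$, $\mathbb E\Lambda'\ge\frac12$ and $\mathbb E[\Lambda'\Lambda]\le17$. Thus $\Pr[E_t]$ is bounded below by an absolute constant, which proves the bound on $\widetilde\theta^*$. ∎
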